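\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A short proof of the converse interconnection result for
linear input-output Hamiltonian systems with dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let two linear systems without feedthrough be connected in positive feedback,
each keeping an external input and an output. A converse result of van der
Schaft states that if the closed loop is a minimal input-output Hamiltonian
system with dissipation, then both components are input-output Hamiltonian
systems with dissipation. This paper gives a short proof, which shows that the
diagonal blocks of the closed-loop Poisson and resistive structure matrices
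already serve as structure matrices for the components. Only controllability of
the closed loop is used. Its Hamiltonian may be indefinite or singular, and if
it is positive definite then so are the Hamiltonians obtained for the
components. The argument is then carried over to controllable networks of such
linear systems with symmetric coupling.
\end{abstract}

\section{A characterization of input-output Hamiltonian systems with
dissipation}

Let $\Sigma=(A,B,C)$ denote the linear system
\begin{equation}\label{sys}
\begin{array}{rcll}
\dot{x} & = & Ax+Bu, \quad & x\in\mathbb{R}^n,\ u\in\mathbb{R}^m,\\[1mm]
y & = & Cx, & y\in\mathbb{R}^m .
\end{array}
\end{equation}
Following \cite{vds2011,vds2016}, $\Sigma$ is an {\it input-output Hamiltonian
system with dissipation} (IOHD system) if
\begin{equation}\label{iohd}
A=FQ, \qquad B=-FC^T
\end{equation}
for some $Q=Q^T$ and some $F$ of the form
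\begin{equation}\label{JR}
F=J-R, \quad J=-J^T, \quad R=R^T\geq 0 .
\end{equation}
Here $J$ is the {\it Poisson structure} matrix, $R$ the {\it resistive
structure} matrix, and $\frac12 x^TQx$ the {\it Hamiltonian}. The matrix $Q$
need not be definite, or even invertible.

The dissipation-free case originates in \cite{brockett,vds1982}. By
\cite{lanzon,xiong,vds2011}, a minimal system \eqref{sys} is IOHD with $Q>0$
exactly when its transfer matrix is negative imaginary without a pole at the
origin. The counterclockwise systems of \cite{angeli} are closely related; see
\cite{survey} for a recent account. None of these results is needed in the
proofs below.

In negative imaginary theory one eliminates $F$ from \eqref{iohd} and works
with $P=Q^{-1}$, which satisfies
\begin{equation}\label{lmi}
AP+PA^T\leq 0, \qquad B=-APC^T .
\end{equation}
We eliminate $Q$ instead. By \eqref{iohd} the matrix $AF^T=FQF^T$ is symmetric,
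and for a controllable system this symmetry is enough to recover $Q$.

\begin{lemma}\label{lem}
Let $\Sigma$ be controllable, and let $F$ be a matrix of the form \eqref{JR}
such that
\begin{equation}\label{test}
AF^T \mbox{ is symmetric}, \qquad B=-FC^T .
\end{equation}
Then $F$ is invertible, and $\Sigma$ is IOHD with this $F$ and with
\begin{equation}\label{Q}
Q:=F^{-1}A=F^{-1}(AF^T)F^{-T}.
\end{equation}
\end{lemma}

\smallskip

\begin{proof}
If $Fv=0$ or $F^Tv=0$, then $v^TRv=0$, hence $Rv=0$, and then $Jv=0$. Thus
$\ker F=\ker F^T$. For $v$ in this subspace, \eqref{test} gives
\[
FA^Tv=AF^Tv=0, \qquad B^Tv=-CF^Tv=0 .
\]
So $\ker F$ is $A^T$-invariant and contained in $\ker B^T$, and by
controllability it is zero. The matrix \eqref{Q} is therefore defined. It is
symmetric because $AF^T$ is, and it satisfies $A=FQ$.
\end{proof}

\begin{remark}
The ingredients of the lemma are classical. Written in terms of $F^{-1}$, the
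conditions \eqref{test} are for $R=0$ the state space conditions for a
Hamiltonian system, and for $J=0$ those for a reciprocal system
\cite{willems}; see \cite{symmetry} for both. The first sentence of the proof
is the usual computation for Casimirs \cite[Section 1.2]{survey}. The
invariance argument parallels the standard proof that a storage matrix of an
observable system is invertible \cite[Proposition 3]{symmetry}.
\end{remark}

\section{The positive feedback interconnection}

Let $\Sigma_i=(A_i,B_i,C_i)$, $i=1,2$, be two systems \eqref{sys} with the same
$m$. Their positive feedback interconnection is defined by
\begin{equation}\label{fb}
u_1=y_2+e_1, \qquad u_2=y_1+e_2 .
\end{equation}
With state $(x_1,x_2)$, input $(e_1,e_2)$ and output $(y_1,y_2)$, it is the
system $(A,B,C)$ given by
\begin{equation}\label{cl}
\begin{array}{c}
A=\begin{bmatrix} A_1 & B_1C_2\\ B_2C_1 & A_2\end{bmatrix},\\[5mm]
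B=\diag(B_1,B_2), \quad C=\diag(C_1,C_2).
\end{array}
\end{equation}
Suppose each $\Sigma_i$ is IOHD, with matrices $F_i,Q_i$. Then, as observed in
\cite{vds2011}, the system \eqref{cl} satisfies \eqref{iohd} with
\begin{equation}\label{direct}
F=\begin{bmatrix} F_1 & 0\\ 0 & F_2\end{bmatrix}, \quad
Q=\begin{bmatrix} Q_1 & -C_1^TC_2\\ -C_2^TC_1 & Q_2\end{bmatrix},
\end{equation}
which is checked by multiplying out. The difficulty in the converse direction
is that a given IOHD representation of \eqref{cl} is not assumed to have
block-diagonal $F$.

\section{Proof of the converse result}

The converse is due to van der Schaft \cite[Proposition 3.1]{vds2016}, who
stated it for a minimal interconnection, as a counterpart of the result of
Kerber and van der Schaft on negative feedback and passivity \cite{kerber}. The
version below requires only controllability, and also identifies structure
matrices for the components. Throughout, matrices are partitioned according to
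$(x_1,x_2)$.

\begin{proposition}\label{main}
Suppose the interconnection \eqref{cl} is controllable (for instance, minimal)
and IOHD, with matrices $F=J-R$ and $Q$. Then each $\Sigma_i$, $i=1,2$, is
IOHD, with
\[
J_i=J_{ii}, \quad R_i=R_{ii}, \quad Q_i=F_{ii}^{-1}A_i .
\]
Moreover, if $Q>0$ then $Q_1>0$ and $Q_2>0$.
\end{proposition}

\smallskip

\begin{proof}
By symmetry it suffices to treat $\Sigma_1$. This system is controllable, since
an input $(e_1,e_2)$ steering $(x_1,x_2)$ produces through \eqref{fb} an input
$u_1$ steering $x_1$. The diagonal block $F_{11}=J_{11}-R_{11}$ is again of the
form \eqref{JR}. The first block row of $B=-FC^T$ reads
\[
B_1=-F_{11}C_1^T, \qquad F_{12}C_2^T=0 .
\]
Hence the $(1,1)$ block of $FQF^T=AF^T$ is
\begin{equation}\label{key}
(FQF^T)_{11}=A_1F_{11}^T+B_1C_2F_{12}^T=A_1F_{11}^T ,
\end{equation}
so $A_1F_{11}^T$ is symmetric. Lemma \ref{lem}, applied to $\Sigma_1$ and
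$F_{11}$, now gives the first claim.

For the second, \eqref{Q} and \eqref{key} give $Q_1=TQT^T$, where
$T=\begin{bmatrix} I & F_{11}^{-1}F_{12}\end{bmatrix}$ has full row rank.
\end{proof}

\smallskip

Substituting these matrices into \eqref{direct} gives the structural
consequence drawn in \cite{vds2016}, now in explicit form. In a controllable
IOHD interconnection one may {\it delete the off-diagonal blocks} of $J$ and
$R$, provided the Hamiltonian is replaced by
\[
\tfrac12x_1^TQ_1x_1+\tfrac12x_2^TQ_2x_2-x_1^TC_1^TC_2x_2 .
\]
The last term then carries the whole interaction.

The only earlier proof of the converse known to us is the one in
\cite{vds2016}, which is based on \eqref{lmi}. It inverts $Q$, reduces to the
case that the $C_i$ have full row rank, and solves for the $B_i$ by inverting
the matrices $C_jP_{jj}C_j^T$. It then forms two Schur complements, verifies
\eqref{lmi} for each, and inverts them to obtain the Hamiltonians. All of these
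steps are replaced here by Lemma \ref{lem} and the single identity
\eqref{key}. Furthermore, while the inverses used in \cite{vds2016} exist when
$Q>0$, minimality alone does not guarantee them.

\begin{example}
Take $\dot{x}_i=-ax_i+u_i$, $y_i=x_i$, $i=1,2$, with $a\in\mathbb{R}$. The
interconnection has $B=C=I$, so it is minimal. It is IOHD, and the only
solution of \eqref{iohd} is
\[
F=-I, \qquad Q=\begin{bmatrix} a & -1\\ -1 & a\end{bmatrix}.
\]
For $a=1$ the matrix $P=Q^{-1}$ does not exist. For $a=0$ it exists, but
$C_jP_{jj}C_j^T=0$ for $j=1,2$. Both cases thus fall under the statement in
\cite{vds2016}, but not under the argument given there. Proposition \ref{main}
applies for every $a$, and yields $J_i=0$, $R_i=1$, $Q_i=a$.
\end{example}

\section{The converse result for networks}

Now let $\Sigma_1,\dots,\Sigma_N$ be systems of the form \eqref{sys}, whose
stacked inputs and outputs are coupled by
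\begin{equation}\label{net}
u=Ky+e, \qquad K=K^T .
\end{equation}
Both network interconnections of \cite[Section IV]{vds2016} have this form,
with $K$ built from an adjacency matrix or an incidence matrix. Let $A_d,B,C$
be the block-diagonal matrices with blocks $A_i,B_i,C_i$. The network, with
input $e$ and output $y$, is the system $(A_d+BKC,B,C)$.

If all $\Sigma_i$ are IOHD, then so is the network, with $F=\diag(F_i)$ and
$Q=\diag(Q_i)-C^TKC$; this is the linear form of the construction in
\cite{vds2016}. The argument of Section III supplies the converse.

\begin{proposition}
Suppose the network \eqref{net} is controllable and IOHD, with matrices $F=J-R$
and $Q$. Then each $\Sigma_i$ is IOHD, with matrices $J_{ii}$, $R_{ii}$ and
$Q_i=F_{ii}^{-1}A_i$. If $Q>0$ and $K_{ii}=0$, then $Q_i>0$.
\end{proposition}

\smallskip

\begin{proof}
As before, $\Sigma_i$ is controllable, $F_{ii}$ is of the form \eqref{JR}, and
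$B_i=-F_{ii}C_i^T$. Since $CF^T=-B^T$, we have
\[
FQF^T=(A_d+BKC)F^T=A_dF^T-BKB^T .
\]
Taking the $(i,i)$ block shows that
\begin{equation}\label{keynet}
A_iF_{ii}^T=(FQF^T)_{ii}+B_iK_{ii}B_i^T
\end{equation}
is symmetric, so Lemma \ref{lem} applies. In particular $F_{ii}$ is invertible,
and the $i$-th block row of $F$ has full row rank. If $Q>0$ and $K_{ii}=0$,
then \eqref{keynet} is therefore positive definite, and by \eqref{Q} so is
$Q_i$.
\end{proof}

\section{Conclusions and outlook}

For a controllable linear system without feedthrough, the IOHD property can be
expressed through $F=J-R$ alone, by \eqref{JR} and \eqref{test}. These
conditions pass from a positive feedback interconnection to its diagonal
blocks, and this proves the converse result of \cite{vds2016} for an arbitrary
quadratic Hamiltonian.

Controllability is used only to make the blocks $F_{ii}$ invertible. We have
not settled whether the converse holds without it. The nonlinear converse asked
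for in \cite{vds2016} is not addressed here either.

\end{document}
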